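\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\xm}{\widetilde{x}}
\newcommand{\eps}{\varepsilon}

\title{A Team-Size Threshold for Markov Information-Theoretic\\ Path Planning on a Transect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov-based policy of Low, Dolan, and Khosla directs $k$ robots along an $r$-row transect of a Gaussian process field, scoring each column of observations against the previous column only. We determine how its entropy loss depends on the team size in the setting of their multi-robot guarantee: an isotropic squared exponential field with small correlation $\xi$ between adjacent locations. There is a threshold at $k=r/2$. Below it, the long-run loss per column is $O(k\xi^8)$, which doubles the exponent of their bound. Above it, their exponent $4$ is best possible: at low or moderate noise, the loss per column is $\Theta(\xi^4)$ for every $r/2<k<r$ except $k=r/2+1$, where it is zero. For large teams and low noise, we find the exact leading constant at every robot density $k/r$. It is piecewise linear and vanishes only at the densities $0$, $1/4$, $1/2$, and $1$. Explicit lattice patterns, which need no planning, remove this leading term. The lower bound also refutes a later guarantee of order $\xi^8$ that was stated for all team sizes.
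\end{abstract}

\noindent\textbf{Keywords:} Multi-robot active sampling, Gaussian process, maximum entropy, lower bounds, lattice gas

\section{Introduction}
A robot team that maps an environmental field from point measurements has to decide where to take them. When the field is a Gaussian process (GP), the paths of maximum entropy leave the least entropy in the unobserved locations \cite{Low09}, but the dynamic program that finds them has exponentially many states in the planning horizon. Low, Dolan, and Khosla \cite{Low11} avoid this cost in the transect sampling task by conditioning each column of observations on the previous column alone. The price is a loss of entropy.

For $k$ robots making $n$ moves, their analysis bounds the loss by a quantity of order $k^2n^2\xi^4$, where $\xi$ is the signal correlation between adjacent locations. The bound needs a field that is isotropic in grid units, a correlation $\xi$ of order at most $1/(kn)$, and an extra hypothesis on posterior covariances. Cao, Low, and Dolan \cite{Cao13} extend the planner to longer memories. For a memory of one column, they state a bound of order $k^2n^2\xi^8$, which is the strongest guarantee we know of for this planner. Both analyses bound the error of the Markov approximation to the entropy. Neither shows that this error makes the robots choose worse paths.

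How much entropy does the team really lose, and does a larger team lose more or less? The evidence in \cite{Low11} points both ways. The bound there worsens with $k$, while the experiments, run on more strongly correlated fields, suggest that extra robots reduce the loss. This paper answers the question in the weakly correlated isotropic setting of that bound. The loss is not monotone in $k$, and its order changes when the robots fill more than half of a column. Our contributions are:
\begin{itemize}
\item showing that, for all hyperparameters, the team returns to the rows it occupied two columns earlier in all but a bounded number of stages (Section~\ref{s:period});
\item proving a loss per column of $O(k\xi^4)$ for all teams and $O(k\xi^8)$ for teams that fill at most half of a column, with no covariance hypothesis and no limit on the horizon, and identifying exactly which team sizes attain the exponent $4$ (Section~\ref{s:bounds});
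\item computing the leading term of the loss of large teams at every robot density, together with explicit paths that remove it (Sections~\ref{s:exact} and~\ref{s:patterns}).
\end{itemize}

Several of our tools are borrowed. Expanding Gaussian quantities over walks is standard \cite{MJW06}, and it turns path planning into a ground-state problem for a lattice gas. Bounding such ground states by local counting inequalities is Kanamori's method \cite{Kan66}; see \cite{Kab78} for pair interactions on the square lattice. Kennedy \cite{Ken94} combined an expansion with order-by-order minimization for the Falicov--Kimball model. The stripe and lattice patterns that we use are of kinds familiar from this literature (see also \cite{Rad13}). What is new is the comparison between the exact entropy and its two-column approximation, and the resulting threshold and loss formula.

\section{Transect Sampling Task}
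We use the task of \cite{Low11}. The transect has columns $0,\ldots,n$ and rows $1,\ldots,r$, so that $n=t+1$ in the notation of that paper. A \emph{site} is a pair $(i,j)$ of a column and a row. In column $i$, the robots sample a set $x_i$ of $k$ distinct rows. The start $x_0$ is given, and each later $x_i$ may be any of the $\chi=\binom rk$ such sets. We call $x=(x_0,\ldots,x_n)$ a \emph{path} and $(x_i,x_{i+1})$ its $i$-th \emph{stage}. An unsampled site is a \emph{hole}. Two sites are \emph{adjacent} if their distance is $1$ and \emph{diagonal} if it is $\sqrt2$.

\section{Non-Markovian Path Planning}
\subsection{Notations and Preliminaries}
As in the multi-robot analysis of \cite{Low11}, both normalized length-scales equal the same number $\ell'$. With $\xi=\exp\{-1/(2\ell'^2)\}$, the measurements $Z_u$ and $Z_v$ at sites $u$ and $v$ have covariance
\[
\sigma_{uv}=\sigma_s^2\,\xi^{|u-v|^2}+\sigma_n^2\,\delta_{uv}.
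\]
Let $\eta=\sigma_n^2/\sigma_s^2$ be the noise-to-signal ratio, and put
\[
\rho=1+\eta,\qquad a=1/\rho,\qquad q=\xi^2 .
\]
For a set $S$ of sites, let $A_S$ be the matrix indexed by $S$ with zero diagonal and off-diagonal entries $\xi^{|u-v|^2}$. Then
\[
\Ent[Z_S]=\frac{|S|}2\log(2\pi e\rho\sigma_s^2)-\frac12F(S),
\qquad\text{where}\quad F(S)=-\log\det(I+aA_S).
\]
We identify a path, a stage, or a column with its set of sampled sites. A maximum-entropy path $x^*$ is thus a minimizer of $F$ among the paths that start at $x_0$.

\subsection{Entropy as a Sum over Walks}
A \emph{walk} is a sequence of sites $u_0,\ldots,u_m=u_0$ with $m\ge2$ and $u_{j+1}\ne u_j$. Its \emph{cost} is $c=\sum_j|u_{j+1}-u_j|^2$, and its \emph{weight} is $(-a)^m\xi^c/m$. A \emph{triple} consists of a site and two of the sites adjacent to it; it is either straight or bent.

\begin{lemma}\label{l:walk}
Let $\xi\le1/10$.
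\begin{enumerate}
\item[(a)] $F(S)$ is the total weight of the walks in $S$, and every cost is even.
\item[(b)] The walks of cost at least $c$ that visit a given site have total absolute weight at most $a^2(10\xi)^c$.
\item[(c)] The walks of cost $2$ contribute $a^2q$ per adjacent pair. Those of cost $4$ contribute $q^2$ times the following: $a^4/2$ per adjacent pair, $a^2$ per diagonal pair, $a^4-2a^3$ per bent triple, $a^4$ per straight triple, and $2a^4$ per unit square.
\end{enumerate}
\end{lemma}
The proofs of all lemmas and theorems are in Appendix~\ref{s:proofs}.

\section{Markov-Based Path Planning}
The policy of \cite{Low11} maximizes $\sum_i\Ent[Z_{x_{i+1}}|Z_{x_i}]$ by dynamic programming. Equivalently, its path $\xm$ minimizes
\begin{equation}\label{e:M}
M(x)=\tfrac12F(x_0)+\tfrac12F(x_n)+\sum_{i=0}^{n-1}w(x_i,x_{i+1}),
\qquad w(y,z)=F(y,z)-\tfrac12F(y)-\tfrac12F(z),
\end{equation}
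where $F(y,z)$ refers to the row sets $y$ and $z$ placed in consecutive columns. Unless stated otherwise, ties between actions are broken by an arbitrary fixed order on the $\chi$ row sets. The \emph{loss} of the policy is
\[
\Loss=\Ent[Z_{x^*}]-\Ent[Z_{\xm}]=\tfrac12\{F(\xm)-F(x^*)\}.
\]
This is the quantity $V_0^{\pi^*}(x_0)-V_0^{\widetilde\pi}(x_0)$ of \cite{Low11}.

The gap $G=F-M$ is twice a sum of conditional mutual informations, so $G\ge0$. Since $M(\xm)\le M(x^*)$,
\begin{equation}\label{e:gap}
2\Loss\le G(\xm)-G(x^*)\le G(\xm).
\end{equation}
By (\ref{e:M}) and Lemma~\ref{l:walk}, $M$ is the total weight of the walks that stay within two consecutive columns, and $G$ is the total weight of the others.

\subsection{Structure of the Planned Paths}\label{s:period}
Reflecting the transect from left to right shows that $w(y,z)=w(z,y)$. So the policy values undoing a move as highly as making it.

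\begin{lemma}\label{l:period}
For all $\xi$, $\eta$, $n$, and $x_0$, there are at most $2\chi^3$ indices $i$ with $\xm_{i+2}\ne\xm_i$.
\end{lemma}

On a long transect, almost every sample therefore has a sample two columns away, and almost every hole has a hole two columns away. These two repetitions have different prices. Two samples with a hole between them have correlation of order $\xi^4$, which costs entropy of order $\xi^8$. Two holes with a sample between them have posterior correlation of order $\xi^2$, which costs entropy of order $\xi^4$. This is the source of the threshold.

\subsection{Performance Guarantees and Lower Bounds}\label{s:bounds}
\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that, for $\xi\le1/300$, all $r,k,n,\eta,x_0$, and any way of breaking ties,
\[
\Loss\le C\,kn\xi^4/\rho^2 .
\]
If moreover $2k\le r$, then $\Loss\le C\,k(n\xi^8+\xi^4)/\rho^2$.
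\end{theorem}

Both bounds are linear in $k$ and $n$, and the admissible range of $\xi$ depends on neither. The term $k\xi^4$ in the second bound does not grow with the horizon. The next result shows exactly when the exponent in the first bound is attained.

\begin{theorem}\label{t:threshold}
Fix $k<r$ and $0<\eta<2$. There are positive constants $c,C,\xi_0,n_0$, depending only on $r$ and $\eta$, such that for all $\xi\le\xi_0$, all $n\ge n_0$, and every start $x_0$:
\begin{enumerate}
\item[(a)] if $2k>r$ and $2k\ne r+2$, then $\Loss\ge c\,n\xi^4$;
\item[(b)] if $2k=r$ or $2k=r+2$, then $\Loss\le C\xi^4$.
\end{enumerate}
\end{theorem}

Since $n_0$ does not depend on $\xi$, the lower bound applies inside the range $\xi<\rho/(tk)$ considered in \cite{Low11}. As an example, take $r=8$. The long-run loss per column is $O(\xi^8)$ for one to three robots, zero for four or five robots, and $\Theta(\xi^4)$ for six or seven robots.

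\subsection{Exact Loss of Large Teams}\label{s:exact}
Put $b=(1-a)^2$ and $g=(2a-1)^2$. Let $\Lambda$ be the function on $[0,1]$ that interpolates the following values linearly:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|ccccccccccc}
p&0&\frac15&\frac14&\frac27&\frac13&\frac25&\frac12&\frac23&\frac34&\frac45&1\\\hline
\Lambda(p)&0&\frac15&0&\frac{1+2g}{14}&\frac{1+2g-2b}{6}&\frac{1+2g}{10}&0&\frac13&\frac{2-(1-\eta)^2}{8}&\frac15&0
\end{array}
\]

\begin{theorem}\label{t:exact}
Let $0\le\eta\le\sqrt2-1$, $p=k/r$, and $\eps=1/r+\chi^3/n$. There is an absolute constant $\xi_0>0$ such that, for $\xi\le\xi_0$ and every start $x_0$,
\[
\frac{\Loss}{rn}=
\begin{cases}
\dfrac{\xi^8}{2\rho^2}\,\Lambda(p)+O(\xi^{10}+\eps)&\text{if }p\le1/2,\\[3mm]
\dfrac{\xi^4}{2\rho^4}\,\Lambda(p)+O(\xi^{6}+\eps)&\text{if }p\ge1/2.
\end{cases}
\]
The implied constants are absolute.
\end{theorem}

The term $\eps$ disappears if the length and then the width of the transect tend to infinity at fixed $\xi$. Hence both per-column rates in Theorem~\ref{t:upper}, $k\xi^4$ and $k\xi^8$, are attained up to absolute constants. The noise range includes the ratios $0.023$ and $0.019$ of the two datasets in \cite{Low11}.

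\section{Examples and Discussion}
\subsection{Paths That Remove the Loss}\label{s:patterns}
Table~\ref{tab} lists periodic sets of sites, each of which has the same density in every column. To \emph{mix} two of them, fill the lower rows with one and the upper rows with the other, in the proportion that gives the desired density. Then alter $O(1)$ sites per column to get the exact count, and put $x_0$ in column $0$.

The proof of Theorem~\ref{t:exact} shows that the following paths are optimal up to its error terms. For $p\le1/2$, place the samples on a mixture of two consecutive members of
\[
\emptyset,\ P_{1/5},\ P_{1/4},\ P_{2/7},\ P'_{1/3},\ P_{2/5},\ P_{1/2}.
\]
For $p\ge1/2$, place the holes on a mixture of two consecutive members of $\emptyset,P_{1/5},P_{1/3},P_{1/2}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|c|cccccc|}
\hline
&Sites $(i,j)$ with&Density&$D$&$V$&$W$&$B$&$T$&$Q$\\\hline
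$P_{1/5}$&$i+2j\equiv0\pmod5$&1/5&0&0&0&0&0&0\\
$P_{1/4}$&$2i+j\equiv0\pmod4$&1/4&0&0&1/4&0&0&0\\
$P_{2/7}$&$i+2j\equiv0,3\pmod7$&2/7&1/7&1/7&0&0&0&0\\
$P_{1/3}$&$i+j\equiv0\pmod3$&1/3&1/3&0&0&0&1/3&0\\
$P'_{1/3}$&$j\equiv(i\bmod2)\pmod3$&1/3&1/3&0&1/3&1/3&0&0\\
$P_{2/5}$&$i+j\equiv0,2\pmod5$&2/5&3/5&1/5&1/5&4/5&2/5&1/5\\
$P_{1/2}$&$i+j\equiv0\pmod2$&1/2&1&1/2&1/2&2&1&1/2\\\hline
\end{tabular}
\caption{Periodic patterns. None contains two adjacent sites. The last six columns are densities of small configurations, defined in Appendix~\ref{a:exact}.}
\label{tab}
\end{table}

\subsection{Comparison with Earlier Guarantees}
The multi-robot bound in \cite[Lemma~6]{Low11} assumes that posterior covariances satisfy $|\sigma_{uv|x_{0:i}}|\le|\sigma_{uv|x_m}|$ for all sites $u,v$, all paths, and all $m\le i$. For fixed $k<r$ and $\eta$, this fails whenever $\xi$ is small. To see this, take a row $j\in x_1\setminus x_0$, and let $u=(0,j)$ and $v=(2,j)$. In units of $\sigma_s^2$, the inverse covariance matrix of the samples is $aI+O(\xi)$. The only sample whose covariance with $v$ exceeds $\xi^2$ is $(1,j)$. Therefore
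\[
\sigma_{uv|x_{0:1}}=-a\xi^2+O(\xi^3),\qquad \sigma_{uv|x_0}=O(\xi^4).
\]
Theorem~\ref{t:upper} recovers a guarantee of order $\xi^4$ without the hypothesis, and Theorem~\ref{t:threshold} shows that this exponent is the right one.

For a memory of one column, \cite[Theorem~2]{Cao13} states, in our notation, that the loss is at most
\[
(kn)^2\log\Big\{1+\frac{\xi^8}{\eta(1+\eta)}\Big\}.
\]
Fixing $n\ge n_0$ and letting $\xi\to0$ in Theorem~\ref{t:threshold}(a) shows that this is false as stated. The planner of \cite{Cao13} also chooses $x_0$, but our lower bound holds for every start, and freeing the start can only raise the optimal entropy. The failure is not caused by ties: for $r=5$, $k=4$, and $0<\eta\le1/4$, the lower bound holds however ties are broken (Appendix~\ref{a:threshold}).

\section{Conclusion}
On weakly correlated isotropic fields, the exponent in the multi-robot guarantee of \cite{Low11} can be doubled, in the long run, when the robots fill at most half of a column. Above half filling it cannot be improved, apart from the team sizes $r/2+1$ and $r$. The cause is the reversibility of the two-column reward, which locks the team into period two. Our exact constants concern long and wide transects, small $\xi$, and $\eta\le\sqrt2-1$, and we have not tried to enlarge the admissible range of $\xi$. The results do not cover the strongly correlated anisotropic fields of the experiments in \cite{Low11}, although the proof of Lemma~\ref{l:period} applies to them unchanged.

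\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{l:walk}}
We have $\sum_{v\in\mathbb Z^2\setminus\{0\}}10^{-|v|^2}<1.21^2-1<1/2$. Hence $\|A_S\|<1/2$ and
\[
F(S)=\sum_{m\ge2}\frac{(-a)^m}{m}\operatorname{tr}A_S^m .
\]
Expanding the traces gives the sum over walks. Costs are even because $|v|^2\equiv v_1+v_2\pmod2$ and the steps of a walk sum to zero. This proves (a).

An $m$-step walk that visits $u$ is one of at most $m$ cyclic shifts of a walk that starts at $u$. This cancels the factor $1/m$. Also, $\xi^{c'}\le(10\xi)^c10^{-c'}$ for $c'\ge c$. So the total in (b) is at most $(10\xi)^c\sum_{m\ge2}(a/2)^m\le a^2(10\xi)^c$.

For (c), every pair of sites carries two $2$-step walks. The $3$-step walks of cost $4$ go around bent triples, six for each. The $4$-step walks of cost $4$ use unit steps. There are two for each adjacent pair, four for each triple, and eight for each unit square. Multiplying these counts by $(-a)^m/m$ gives the stated values. \qed

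\subsection{Proof of Lemma~\ref{l:period}}
We use the familiar device of reversing the segment between two uses of an edge (cf.\ \cite{Qu26}). Number the row sets $1,\ldots,\chi$ in the tie-breaking order. Then $\xm$ is the lexicographically first minimizer of $M$ that starts at $x_0$.

Suppose that $(\xm_i,\xm_{i+1})=(\xm_j,\xm_{j+1})$ for some $j>i$. Reverse the segment from column $i+1$ to column $j+1$. Its two ends are equal and $w$ is symmetric, so $M$ is unchanged. The new path agrees with $\xm$ through column $i+1$ and has $\xm_j=\xm_i$ in column $i+2$. Hence $\xm_{i+2}\le\xm_i$.

It follows that $\xm_{i+2}>\xm_i$ only if stage $i$ is the last occurrence of its ordered pair. So the even and odd subsequences of $\xm$ together increase at most $\chi^2$ times, each time by at most $\chi-1$. They therefore decrease at most $(\chi^2+2)(\chi-1)$ times. The total number of changes is at most $\chi^3+2\chi-2\le2\chi^3$. \qed

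\subsection{Proof of Theorem~\ref{t:upper}}
A walk counted in $G$ travels a total horizontal distance of at least $4$, so its cost is at least $4$. Lemma~\ref{l:walk}(b) gives $G\le k(n+1)a^2(10\xi)^4$. The first bound follows from (\ref{e:gap}).

For the second bound, let $\alpha(y)$ be the number of pairs of consecutive rows in $y$, and put
\[
J(y,z)=|y\cap z|+\tfrac12\alpha(y)+\tfrac12\alpha(z),\qquad \lambda=\min_{y,z}w(y,z).
\]
The walks of cost $2$ contribute $a^2qJ$ to $w$. Both $w$ and the value of $F$ on one column are $O(ka^2q)$. Comparing $\xm$ with a path that alternates between the members of a minimizer of $w$ from column $1$ on gives, for every $k$,
\begin{equation}\label{e:excess}
\sum_i\{w(\xm_i,\xm_{i+1})-\lambda\}=O(ka^2q).
\end{equation}

Now let $2k\le r$. If $y\cap z\neq\emptyset$, then some row $j$ lies in neither set. We move one sample from a row of $y\cap z$ to row $j$, as follows. If a row next to $j$ lies in $y\cap z$, move the sample of $y$ from that row. Otherwise one of $y,z$ contains at most one of the rows $j\pm1$, and we move a sample of that set. In both cases $|y\cap z|$ falls by $1$ and $\alpha(y)+\alpha(z)$ rises by at most $1$. So $J$ falls by at least $1/2$. The contribution of walks of cost at least $4$ changes by at most $2a^2(10\xi)^4\le a^2q/4$. Repeating the move until the sets are disjoint gives
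\[
w(y,z)\ge\lambda+\tfrac14a^2q\,|y\cap z|.
\]
By (\ref{e:excess}), the whole path $\xm$ has only $O(k)$ horizontally adjacent pairs. The walks in $G(\xm)$ that use a step $(\pm1,0)$ therefore contribute $O(ka^2\xi^4)$. Every other step $v$ satisfies $|v|^2\ge2|v_1|$. So the remaining walks in $G(\xm)$ have cost at least $8$ and contribute $O(kna^2\xi^8)$. Now apply (\ref{e:gap}). \qed

\subsection{Proof of Theorem~\ref{t:threshold}}\label{a:threshold}
Put
\[
s=a^4,\qquad d=a^2(2a-1)^2=(1-\eta)^2s .
\]
The following lemma describes how holes interact. Sites outside the transect count as unsampled.

\begin{lemma}\label{l:hole}
Delete a sample $u$ whose four adjacent sites are sampled. The coefficient of $q$ in $F$ changes by $-4a^2$. The coefficient of $q^2$ changes by a constant depending only on $a$, plus $d$ for each unsampled site diagonal to $u$, plus $s$ for each unsampled site at distance $2$ from $u$.
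\end{lemma}
\begin{proof}
Let $u$ have $m$ sampled diagonal sites and $m'$ sampled sites at distance $2$. The deletion destroys $4$ adjacent pairs, $m$ diagonal pairs, $4+2m$ bent triples, $2+m'$ straight triples, and $m$ unit squares. By Lemma~\ref{l:walk}(c), the coefficient of $q^2$ falls by a constant plus
\[
m\{a^2+2(a^4-2a^3)+2a^4\}+m'a^4=md+m's.\qedhere
\]
\end{proof}

In the rest of this proof, implied constants may depend on $r$ and $\eta$, $\xi$ is small, and $n$ is large. Call a pair $(y,z)$ \emph{tight} if it minimizes $J$, and let $\tau(x)$ be the number of stages of $x$ that are not tight. We have $w=a^2qJ+O(q^2)$, and $2J$ is an integer. So a pair that is not tight has $w\ge\lambda+a^2q/4$. By (\ref{e:excess}), $\tau(\xm)=O(1)$.

Let $h=r-k\ge1$, and let $y^c$ be the set of hole rows of $y$. Let $\beta(y)$ be the number of pairs of consecutive integers in $y^c\cup\{0,r+1\}$. Then $\alpha(y)=r-1-2h+\beta(y)$ and $|y\cap z|=r-2h+|y^c\cap z^c|$. Up to an additive constant, $J$ therefore equals
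\begin{equation}\label{e:Jholes}
|y^c\cap z^c|+\tfrac12\beta(y)+\tfrac12\beta(z).
\end{equation}

\medskip\noindent\emph{Case $2k\in\{r,r+2\}$.}
If $2k=r$, a tight pair has $J=0$, so its members are the odd rows and the even rows. If $2k=r+2$, then $2h=r-2$ and a tight pair makes (\ref{e:Jholes}) zero. Its hole sets are then $\{2,4,\ldots,r-2\}$ and $\{3,5,\ldots,r-1\}$. In both cases the tight pair is unique up to order, and its members are mirror images under $j\mapsto r+1-j$.

Let $x'$ start at $x_0$ and alternate between these two sets from column $1$ on. Let $x$ be any path from $x_0$. Group the walks by the interval of columns that they span. On an interval where both $x$ and $x'$ have only tight stages, they agree up to reflection, so the group has the same weight for both. A given stage lies in at most $m$ intervals of $m$ stages, and the group of each has absolute weight at most $k(10\xi)^{2m}$. Summing over $m\ge2$ gives
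\[
|G(x)-G(x')|=O\big((\tau(x)+1)q^2\big).
\]
Also, $M(x)\ge M(x')+\tau(x)a^2q/4-O(q)$. So $F(x^*)\le F(x')$ forces $\tau(x^*)=O(1)$. By (\ref{e:gap}), $2\Loss\le G(\xm)-G(x^*)=O(q^2)$. This proves (b).

\medskip
For (a), cut the transect into disjoint blocks of six columns. By Lemma~\ref{l:period} and $\tau(\xm)=O(1)$, in all but $O(1)$ blocks the path $\xm$ alternates between the two members of a tight pair. In all but $O(1)$ of these blocks we will move one hole within the third or fourth column. Each move will preserve the coefficient of $q$ in $F$ and lower the coefficient of $q^2$ by at least a positive constant. By Lemma~\ref{l:walk}(b), it changes the remaining terms by $O(q^3)$. Making all the moves lowers $F$ by $\Omega(nq^2)$, which proves (a).

\medskip\noindent\emph{Case $2k=r+1$.}
Here $2h=r-1$, so two disjoint hole sets must use row $1$ or row $r$. The minimum of (\ref{e:Jholes}) is thus $1/2$. It is attained exactly when one hole set is the symmetric set $\{2,4,\ldots,r-1\}$ and the other is $\{1,3,\ldots,r-2\}$ or its mirror image.

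Reflect whichever of the third and fourth columns is not symmetric. This moves one hole from one boundary row to the other. It leaves $M$ unchanged, because both neighboring columns are symmetric. The coefficient of $q^2$ in $G$ is $s$ times the number of horizontal straight triples. The row that loses the hole gains one such triple, and the other boundary row loses three. So the coefficient falls by $2s$.

\medskip\noindent\emph{Case $2k\ge r+3$.}
Here $2h\le r-3$. A pair is tight exactly when its hole sets are disjoint, lie in the \emph{interior} rows $2,\ldots,r-1$, and each contain no two consecutive rows.

\smallskip\noindent\emph{Step 1: the tight pairs are the edges of a connected graph.}
Let $(y,z)$ be tight, and let $y$ have holes $u_1<\dots<u_h$. If $u_1>2$ or $u_h<r-1$, shifting all these holes by one row gives a tight partner of $y$ whose holes interlace with those of $y$. Otherwise the $h$ holes of $z$ lie in the $h-1$ gaps between the $u_j$, so $u_{j+1}-u_j\ge4$ for some $j$. Raising $u_1,\ldots,u_j$ by one and lowering the others by one gives a tight partner of $y$ with no hole in row $2$, to which the shift applies.

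So we can reach a tight pair with holes $u_1<v_1<\dots<u_h<v_h$. Now replace, in turn, $u$ by $(2,v_1+1,\ldots,v_{h-1}+1)$ and $v$ by $(u_1+1,\ldots,u_h+1)$. Each replacement preserves interlacing, hence tightness, and raises no hole. Repeating them ends at $u=(2,4,\ldots,2h)$ and $v=(3,5,\ldots,2h+1)$, whatever the initial pair.

\smallskip\noindent\emph{Step 2: almost all stages minimize the next coefficient.}
Apply the count in Lemma~\ref{l:hole} to two full columns, where a deleted site has three adjacent samples and vertical triples have half weight in $w$. For tight pairs, this gives
\[
w(y,z)=w_0+q^2U(y,z)+O(q^3),\qquad U(y,z)=d\,\gamma(y,z)+\tfrac s2\{\gamma'(y)+\gamma'(z)\}.
\]
Here $w_0$ does not depend on the pair, $\gamma$ counts pairs of consecutive rows in $y^c\cup z^c$, and $\gamma'(y)$ counts pairs at distance $2$ in $y^c\cup\{0,r+1\}$. Call a tight pair \emph{best} if it minimizes $U$.

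The first tight stage of $\xm$ has index $i_0=O(1)$. By Step 1, another path can follow $\xm$ to column $i_0$, reach a minimizer of $w$ through at most $\chi$ tight stages, and then alternate. Each of these stages has $w\le\lambda+O(q^2)$. The last column of this path minimizes $\alpha$, so it minimizes the one-column value of $F$ up to $O(q^2)$. By (\ref{e:M}) and the optimality of $\xm$,
\[
\sum_{i\ge i_0}\{w(\xm_i,\xm_{i+1})-\lambda\}=O(q^2).
\]
A pair that is not best has $w-\lambda=\Omega(q^2)$. So all but $O(1)$ stages of $\xm$ are best.

Call a row \emph{free} if it is not in $y^c\cup z^c$. In a best pair, a free row never lies directly between two holes of the same column. Indeed, list the $2h$ rows of $y^c\cup z^c$ in increasing order and assign them alternately to the two columns. The new pair is tight and has the same $\gamma$. The terms of $\gamma'(y)+\gamma'(z)$ that involve $0$ or $r+1$ are unchanged, as are those that come from three consecutive hole rows. The terms that come from two holes around a free row disappear. If there were any, $U$ would fall.

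\smallskip\noindent\emph{Step 3: the move.}
Consider a block that alternates between the members of a best pair. Since $0<2h<r-2$, some free interior row is next to a hole row. By reflection, let row $j$ be a hole row and row $j+1$ be free and interior. One of the third and fourth columns, say column $i$, has a hole in row $j$. Move it to row $j+1$.

By Step 2, the site $(i,j+2)$ is sampled. So the old and new configurations both arise by a deletion as in Lemma~\ref{l:hole} from the configuration with neither hole. The old hole has at least two unsampled sites at distance $2$, namely $(i\pm2,j)$. The new hole has at most one, namely $(i,j+3)$. The unsampled sites diagonal to the new hole can only be $(i\pm1,j+2)$. The change in the coefficient of $q^2$ is therefore as follows.
\begin{itemize}
\item If row $j+2$ is free, the change is at most $-s$.
\item If row $j+2$ is a hole row, then $j+3\le r$. If row $j+3$ is free, the change is at most $2d-2s$. This is negative because $0<\eta<2$.
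\item If rows $j+2$ and $j+3$ are both hole rows, we instead move a hole from row $j+2$ to row $j+1$, in the other middle column. Its old and new positions each have two unsampled diagonal sites, so the change is at most $-s$.
\end{itemize}
This completes the proof. \qed

\medskip\noindent\textsc{Remark.}
The tie-breaking rule was used only through Lemma~\ref{l:period}. For $r=5$ and $k=4$, the pair with holes in rows $2$ and $4$ has $U=s$, and the other tight pairs have $U=d+s/2$. If $\eta\le1/4$, then $d>s/2$, so the best pair is unique up to order. Step 2 then forces alternation by itself, and (a) holds however ties are broken.

\subsection{Proof of Theorem~\ref{t:exact}}\label{a:exact}
Now $1/\sqrt2\le a\le1$, and all implied constants are absolute. We may assume $r,n\ge10$, since otherwise $\eps\ge1/10$ and Theorem~\ref{t:upper} suffices. Let $\bar F,\bar M,\bar G$ denote $F,M,G$ divided by $r(n+1)$. Then
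\begin{equation}\label{e:norm}
\Loss/(rn)=\tfrac12\{\bar F(\xm)-\bar F(x^*)\}+O(\eps).
\end{equation}
We count small configurations on the torus obtained by joining opposite sides of the transect. This changes their \emph{densities}, meaning their numbers per site, by $O(\eps)$. For a set of sites, define the densities
\begin{itemize}
\item $N$ of adjacent pairs, and $D$ of diagonal pairs;
\item $V$ of vertical pairs at distance $2$, and $W$ of horizontal pairs at distance $2$;
\item $B$ of bent and $T$ of straight two-edge paths, and $Q$ of $4$-cycles, in the graph whose edges are the diagonal pairs;
\item $B_v$ of those bent paths whose two ends are in the same column.
\end{itemize}
For a mixture of two patterns from Table~\ref{tab}, these densities interpolate linearly, up to $O(\eps)$.

Let the set have density $\theta$. A window that contains $m$ of its sites contains $\binom m2\ge m-1$ of its pairs. Average this over all $2\times2$ squares, all vertical or all horizontal runs of three sites, and all five-site crosses. This gives
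\begin{equation}\label{e:count}
D\ge4\theta-1-2N,\qquad V,W\ge3\theta-1-2N,\qquad 2D+V+W\ge5\theta-1-2N.
\end{equation}
We write $y_+=\max(y,0)$.

\subsubsection*{Densities $p\ge1/2$}
In this part the densities refer to the holes, so $\theta=1-p$. Put $\eps'=q^3+\eps$.

Adjacent pairs of samples have density $2-4\theta+N$. To find the coefficient of $q^2$, first fill every hole that is adjacent to another hole. This changes each density by $O(N)$. The remaining holes can be created one at a time from the full torus, using Lemma~\ref{l:hole}. By inclusion and exclusion, horizontal straight triples of samples have density $1-3\theta+W+O(N)$, and $s$ times this is the coefficient of $q^2$ in $\bar G$. Hence, with $f_0$ and $f_1$ independent of the path,
\begin{align}
\bar F&=f_0+(1+O(q))a^2qN+q^2(dD+sV+sW)+O(\eps'),\label{e:Fd}\\
\bar M&=f_1+(1+O(q))a^2qN+q^2(dD+sV)+O(\eps').\label{e:Md}
\end{align}

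\emph{The Markov path.} By (\ref{e:count}), $dD+sV\ge\mu(\theta)-O(N)$, where
\[
\mu(\theta)=d(4\theta-1)_++s(3\theta-1)_+ .
\]
The patterns $\emptyset,P_{1/4},P_{1/3},P_{1/2}$ attain $\mu$ with $N=0$, and $\mu$ is linear between their densities. Compare $\xm$ with the appropriate mixture in (\ref{e:Md}). For small $q$, the term $a^2qN$ absorbs the errors $O(q^2N)$. So $\xm$ has $qN=O(\eps')$ and $q^2(dD+sV)=q^2\mu(\theta)+O(\eps')$. By Lemma~\ref{l:period}, it also has $W=\theta+O(\eps)$. Therefore
\[
\bar F(\xm)=f_0+q^2\{\mu(\theta)+s\theta\}+O(\eps').
\]

\emph{The optimal path.} Since $d\le s$, we have $dD+sV+sW\ge\frac d2(2D+V+W)$. So (\ref{e:count}) gives $dD+sV+sW\ge\mu^*(\theta)-O(N)$, where
\[
\mu^*(\theta)=
\begin{cases}
0&0\le\theta\le1/5,\\
\frac d2(5\theta-1)&1/5\le\theta\le1/3,\\
d(4\theta-1)+2s(3\theta-1)&1/3\le\theta\le1/2.
\end{cases}
\]
The patterns $\emptyset,P_{1/5},P_{1/3},P_{1/2}$ attain $\mu^*$ with $N=0$. By mixing them and using (\ref{e:Fd}), we get $\bar F(x^*)=f_0+q^2\mu^*(\theta)+O(\eps')$.

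At $\theta=0,\frac15,\frac14,\frac13,\frac12$, the function $\mu(\theta)+s\theta-\mu^*(\theta)$ takes the values $0,\frac s5,\frac s4-\frac d8,\frac s3,0$, and it is linear in between. So it equals $a^4\Lambda(1-\theta)$, and (\ref{e:norm}) gives the claim.

\subsubsection*{The expansion for $p\le1/2$}
From now on the densities refer to the samples, so $\theta=p$. Put $\eps'=q^5+\eps$.

By Lemma~\ref{l:walk}, the walks that use a unit step contribute $(1+O(q))a^2qN$. Any other walk of cost at most $8$ has one of four forms: two diagonal steps; two steps of length $2$; two diagonal steps and one step of length $2$; or four diagonal steps. Counting these as in Lemma~\ref{l:walk}(c) gives
\begin{equation}\label{e:Fs}
\bar F=(1+O(q))a^2qN+(a^2q^2+\tfrac12a^4q^4)D+a^2q^4\Psi+O(\eps'),
\end{equation}
where
\[
\Psi=V+W+(a^2-2a)B+a^2T+2a^2Q .
\]
Keeping only the walks within two consecutive columns, we see that $\bar M$ satisfies (\ref{e:Fs}) with $\Psi$ replaced by
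\[
\Psi_M=V+(a^2-2a)B_v .
\]

\subsubsection*{Densities $p\le1/4$}
Since $B,T,Q=O(D)$, the expansion becomes
\[
\bar F=(1+O(q))a^2(qN+q^2D)+a^2q^4(V+W)+O(\eps'),
\]
and the same holds for $\bar M$ without $W$. A mixture of $\emptyset$ and $P_{1/4}$ has $\bar M=O(\eps')$. So $\xm$ has $qN+q^2D+q^4V=O(\eps')$. By Lemma~\ref{l:period}, it has $W=p+O(\eps)$. Thus $\bar F(\xm)=a^2q^4p+O(\eps')$.

By (\ref{e:count}), every path has $V+W\ge(5p-1)_+-O(N+D)$. The patterns $\emptyset,P_{1/5},P_{1/4}$ attain this bound with $N=D=0$. By mixing them, we get $\bar F(x^*)=a^2q^4(5p-1)_++O(\eps')$. The claim follows because $p-(5p-1)_+=\Lambda(p)$ in this range.

\subsubsection*{Densities $1/4\le p\le1/2$}
Let $E$ be the density of $2\times2$ squares with no sample. A square with $m\ge1$ samples and no adjacent pair contains exactly $m-1$ diagonal pairs. So $D=4p-1+E+O(N)$. With $f_2$ independent of the path, (\ref{e:Fs}) becomes
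\begin{equation}\label{e:Fm}
\bar F=f_2+(1+O(q))a^2(qN+q^2E)+a^2q^4\Psi+O(\eps'),
\end{equation}
and likewise for $\bar M$ with $\Psi_M$. Errors of size $O(N+E)$ in $\Psi$ or $\Psi_M$ are absorbed by the second term. We write $\approx$ and $\gtrsim$ for relations that hold up to such errors. In particular, $D\approx4p-1$. All patterns in Table~\ref{tab} of density at least $1/4$ have $N=E=0$.

\medskip
\emph{The Markov path.} Put $\kappa=2a-a^2-\frac12$, so that $\kappa>0.4$. Then
\[
\Psi_M\approx(V-\tfrac12B_v)+\kappa(D-B_v)-\kappa(4p-1).
\]
The first term is nonnegative because two sites at distance $2$ are the ends of at most two bent paths. The second is nonnegative because each path counted by $B_v$ has two edges, and each edge lies in at most two such paths. Both terms vanish on $P_{1/4}$, where $B_v=0$, and on $P_{1/2}$, where $B_v=1$. Comparing $\xm$ with a mixture of these two patterns shows that
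\[
qN+q^2E,\qquad q^4(V-\tfrac12B_v),\qquad q^4(D-B_v)
\]
are all $O(\eps')$ for $\xm$.

In a configuration of period two, the sampled diagonal neighbors on the left of a sample mirror those on its right. So the bent paths whose ends share a row have density $D$. A sample with all four diagonal neighbors is the middle of two paths counted by $B_v$, the middle of two straight paths, and the leftmost site of one $4$-cycle. No other sample plays any of these three roles. By Lemma~\ref{l:period}, up to $O(\eps)$, the path $\xm$ therefore has
\[
W=p,\qquad B=D+B_v,\qquad T=B_v,\qquad Q=\tfrac12B_v .
\]
Substituting these relations into (\ref{e:Fm}) gives
\begin{equation}\label{e:mark}
\bar F(\xm)=f_2+a^2q^4\big\{p+(g-\tfrac12)(4p-1)\big\}+O(\eps').
\end{equation}

\medskip
\emph{The optimal path.} Consider any path, and let $\nu_j$ be the density of holes with exactly $j$ adjacent samples. Double counting gives
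\begin{equation}\label{e:nu}
\sum_j\nu_j=1-p,\qquad\sum_jj\nu_j\approx4p,\qquad\sum_j\binom j2\nu_j\approx2D+V+W.
\end{equation}
A bent path consists of three of the four sites adjacent to some site, and a $4$-cycle consists of all four. So $B\approx\nu_3+4\nu_4$ and $Q\approx\nu_4$. The values of $\binom j2-j+1$ for $j=0,\ldots,4$ are $1,0,0,1,3$. Hence
\[
V+W\approx1-3p+\nu_0+\nu_3+3\nu_4\approx1-3p+\nu_0+B-Q,
\]
and so
\begin{equation}\label{e:split}
\Psi\approx1-3p+\{bB+a^2T\}+\{\nu_0+(2a^2-1)Q\}.
\end{equation}
We bound the two braces separately.

For the first, charge each two-edge path to its middle site. Since $b\le a^2$, a sample with $2$, $3$, or $4$ sampled diagonal neighbors is charged at least $b$, $2b+a^2$, or $4b+2a^2$, respectively. So a sample with $j$ such neighbors is charged at least $b(j-1)_++a^2(j-2)_++b(j-3)_+$. The samples have density $p$, and their values of $j$ sum to $2D\approx8p-2$ per site. By convexity,
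\begin{equation}\label{e:first}
bB+a^2T\gtrsim b(7p-2)_++a^2(6p-2)_++b(5p-2)_+ .
\end{equation}

For the second, let $z$ be a hole with exactly three adjacent samples, and let $z'$ be its fourth neighbor. The two neighbors of $z'$ in the direction perpendicular to $zz'$ are adjacent to samples. So they are holes, except for a set of sites $z$ of density $O(N)$. Then either $z'$ has no adjacent sample, or it has exactly one, which is opposite to $z$ and determines $z$. Thus $\nu_1+4\nu_0\gtrsim\nu_3$. The first two relations in (\ref{e:nu}) give
\[
2\nu_4+\nu_3-\nu_1-2\nu_0\approx6p-2 .
\]
Together these yield $\nu_0+Q\gtrsim3p-1$. Since $0\le2a^2-1\le1$,
\begin{equation}\label{e:second}
\nu_0+(2a^2-1)Q\gtrsim(2a^2-1)(3p-1)_+ .
\end{equation}

By (\ref{e:split}), (\ref{e:first}), and (\ref{e:second}), we have $\Psi\gtrsim\psi(p)$, where
\[
\psi(p)=1-3p+b(7p-2)_++(4a^2-1)(3p-1)_++b(5p-2)_+ .
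\]
At $p=\frac14,\frac27,\frac13,\frac25,\frac12$, this function takes the values $\frac14,\frac17,\frac b3,\frac{2g}5,g$, and it is linear in between. By Table~\ref{tab}, these are exactly the values of $\Psi$ on $P_{1/4},P_{2/7},P'_{1/3},P_{2/5},P_{1/2}$. Mixing consecutive patterns and using (\ref{e:Fm}) gives
\[
\bar F(x^*)=f_2+a^2q^4\psi(p)+O(\eps').
\]

Finally, subtract this from (\ref{e:mark}). At the same five densities, $p+(g-\frac12)(4p-1)-\psi(p)$ equals
\[
0,\qquad\frac{1+2g}{14},\qquad\frac{1+2g-2b}{6},\qquad\frac{1+2g}{10},\qquad0 .
\]
So it equals $\Lambda(p)$ throughout this range, and (\ref{e:norm}) completes the proof. \qed

\end{document}
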